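# Sharp stability bounds for smoothed exact penalties in convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty methods of Auslender and Ramírez replace a constraint $G(x)\preceq0$ of order $m$ by the term $\operatorname{trace}\theta(G(x)/r)$ and obtain the multipliers from its gradient. For scalar constraints, $\theta$ can approach $\max\{0,t\}$ exponentially fast while the multipliers and the Hessian vary by bounded factors under bounded perturbations. We determine how much of this survives for matrices, when $\theta$ is a convex $C^1$ smoothing of $\max\{0,t\}$ and perturbations are measured in the operator norm.

If the multipliers are stable with constant $\kappa$ in order $m\ge2$, then $\liminf_{t\to\infty}t\theta(-t)\ge\kappa^{-2}\max\{1,(\ln m-4)/\pi\}^2$. The hyperbolic function is extremal up to an additive constant in $\kappa$: its stability and quasi-self-concordance constants are both $\pi^{-1}\ln m+O(1)$. If one $\kappa$ serves for every $m$, then $\limsup_{t\to\infty}t\theta(-t)/(\ln\ln t)^2\ge(\pi\kappa)^{-2}$, and we construct examples showing that the rate and the constant are best possible. Finally, for every $C^3$ function with positive second derivative on $\mathbb R$, quasi-self-concordance passes from order two to order $m$ with a loss $O(\ln m)$, which cannot be reduced in general.

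**Keywords** Semidefinite programming · Penalty methods · Spectral functions · Quasi-self-concordance · Schur multipliers

## 1 Introduction

Write $S^m$ for the space of real symmetric matrices of order $m$. It carries the operator norm $\|A\|$ and the order $A\preceq B$, which means that $B-A$ is positive semidefinite. The eigenvalues of $A$ are $\lambda_1(A)\ge\dots\ge\lambda_m(A)$. A function $g:\mathbb R\to\mathbb R$ acts on $A$ through its eigenvalues. We denote the resulting matrix by $g^\circ(A)$ and put $\Psi_g(A)=\operatorname{trace}g^\circ(A)$.

Auslender and Ramírez (2006) study the problem

$$(\mathrm P)\qquad \inf\{f(x)\mid G(x)\preceq0\},$$

where $f$ is convex, $G:\mathbb R^n\to S^m$ is convex for the order $\preceq$, and both are $C^1$. Their methods approximately minimize $f(x)+\beta r\Psi_\theta(G(x)/r)$ for decreasing values of $r$. To the point obtained they attach the multiplier

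$$Y=\beta\,(\theta')^\circ(G(x)/r).\tag{1.1}$$

We are concerned with their class $F_2$, which comes from Chen and Mangasarian (1996). It consists of the convex nondecreasing $C^1$ functions $\theta:\mathbb R\to\mathbb R$ such that $\theta(-t)\to0$ and $\theta(t)/t\to1$ as $t\to+\infty$. In their numbering, the two examples are

$$\theta_6(t)=\ln(1+e^t),\qquad \theta_7(t)=\tfrac12\big(t+\sqrt{t^2+4}\big).$$

The second one is called the hyperbolic function.

Their convergence theorems extend to matrices the scalar theory of Auslender et al. (1997) and of Gonzaga and Castillo (2003). These theorems are qualitative, and they treat $\theta_6$ and $\theta_7$ alike. To make them quantitative, one would like to know how the multiplier and the Hessian respond to an error in $x$. Let $\kappa_m(\theta)$ be the least $\kappa\ge0$ such that

$$(\theta')^\circ(B)\preceq e^{\kappa\|B-A\|}\,(\theta')^\circ(A),\qquad\forall A,B\in S^m.\tag{1.2}$$

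When $\theta$ is $C^3$, let $M_m(\theta)$ be the least $M\ge0$ such that

$$|D^3\Psi_\theta(A)[H,H,K]|\le M\|K\|\,D^2\Psi_\theta(A)[H,H],\qquad\forall A,H,K\in S^m.\tag{1.3}$$

Each constant is $+\infty$ if no finite value works. Both are nondecreasing in $m$, and we denote their suprema by $\kappa_\infty(\theta)$ and $M_\infty(\theta)$.

Inequality (1.2) says that an error in $G(x)$ much smaller than $r/\kappa$ produces a small relative error in (1.1). Inequality (1.3) is quasi-self-concordance. For affine $G$ it gives the penalty term the property used in the analyses of Newton-type methods by Bach (2010), Sun and Tran-Dinh (2019), Carmon et al. (2020) and Doikov (2023).

On diagonal matrices of any order, $\theta_6$ satisfies both inequalities with constant $1$, and it charges an exponentially small amount to an inactive constraint. Our aim is to find how fast a stable function can decay once the matrices are not diagonal. We give three answers.

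First, we fix $m\ge2$. Every $\theta\in F_2$ with $\kappa_m(\theta)<\infty$ satisfies

$$\kappa_m(\theta)^2\,\liminf_{t\to+\infty}t\,\theta(-t)\ \ge\ c_m^2,\qquad c_m:=\max\Big\{1,\frac{\ln m-4}{\pi}\Big\}.\tag{1.4}$$

The left-hand side is unchanged when $\theta$ is replaced by $r\theta(\cdot/r)$. Thus $\theta_6$ is excluded already in order two. The hyperbolic function has $t\theta_7(-t)\to1$, and we prove that $\kappa_m(\theta_7)$ and $M_m(\theta_7)$ are both $\pi^{-1}\ln m+O(1)$. It is therefore asymptotically the best member of $F_2$ for (1.4), although its constants are unbounded in $m$.

Secondly, we ask for a constant independent of $m$, as in the scalar theory. Every $\theta\in F_2$ with $\kappa_\infty(\theta)<\infty$ satisfies

$$\kappa_\infty(\theta)^2\,\limsup_{t\to+\infty}\frac{t\,\theta(-t)}{(\ln\ln t)^2}\ \ge\ \frac1{\pi^2}.\tag{1.5}$$

We construct $C^\infty$ functions that come arbitrarily close to equality, even with the larger constant $M_\infty$ in place of $\kappa_\infty$.

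Thirdly, we show that a logarithm is the worst possible dependence on the order. For every $C^3$ function with $\theta''>0$ on $\mathbb R$, one has $M_m(\theta)\le CM_2(\theta)\ln m$ for $m\ge2$, with $C$ absolute. Finiteness is decided by an explicit condition on pairs of real numbers.

Several absolute estimates are known to pass from scalars to matrices without loss; see Chen et al. (2003) and Nesterov (2007). Relative third-order estimates are available for operator convex functions, as in Fawzi and Saunderson (2023). They do not cover $F_2$, because an operator convex function on $\mathbb R$ is a polynomial of degree at most two. Samakhoana and Grimmer (2025) obtain lower bounds for eigenvalue smoothing by restriction to diagonal matrices, where the obstruction studied here is absent.

The closest earlier work is in operator theory. The absolute value is not Lipschitz for the operator norm uniformly in the dimension (Kato 1973; Davies 1988), a fact tied to the unboundedness of triangular truncation (Kwapień and Pełczyński 1970). Aleksandrov and Peller (2011) showed that its operator modulus of continuity contains an iterated logarithm. They also showed that a Lipschitz function loses at most a factor $O(\ln m)$ in order $m$. We borrow from this literature the use of Schur multipliers and triangular truncation. Those results do not settle our question: both $\theta_6'$ and $\theta_7'$ are operator Lipschitz, and it is the relative estimate (1.2) that fails or deteriorates. The relatively operator Lipschitz functions of Aleksandrov and Peller (2024) are also different, since there the perturbation is the quantity measured in relative terms.

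Section 2 collects the tools. Section 3 proves (1.4) and (1.5), and section 4 proves that they are sharp. Section 5 gives the reduction to order two. Section 6 applies the bounds to the multipliers of the two-parameter algorithm. All results concern penalties of the form $\Psi_\theta$, and we make no claim about the number of Newton steps.

## 2 Preliminaries

### 2.1 Derivatives of spectral penalty functions

For a given $\theta$ we put

$$\varphi=\theta',\qquad \mu=\theta''\ \text{(when it exists)},\qquad \tau(y)=\varphi(-y).$$

If $\theta\in F_2$, then $\varphi$ is nondecreasing with limits $0$ and $1$, and $\theta(-t)=\int_t^\infty\tau$. Brackets such as $\varphi[a,b]$ and $\varphi[a,b,c]$ denote divided differences, extended by continuity to equal arguments. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when $u\lesssim v\lesssim u$. Constants are absolute unless stated otherwise.

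With a positive $C^1$ function $g$ we associate the symmetric kernel $L_g(a,b)=g[a,b]/\sqrt{g(a)g(b)}$. For $a\ne b$,

$$L_g(a,b)=\frac{R-R^{-1}}{a-b},\qquad R=\sqrt{g(a)/g(b)}.\tag{2.1}$$

Suppose that $\theta$ is $C^3$ with $\mu>0$. For $c\in\mathbb R$ let

$$g_c(t)=\varphi[t,c]=\int_0^1\mu(c+s(t-c))\,ds,\qquad L_c:=L_{g_c}.\tag{2.2}$$

Thus $g_c(t)$ is the mean of $\mu$ on the segment from $c$ to $t$.

By orthogonal invariance, it suffices to test (1.3) at $A=\operatorname{diag}(a_1,\dots,a_m)$. The Daleckii–Krein formulas (Bhatia 1997, section V.3) give

$$D^2\Psi_\theta(A)[H,H]=\sum_{i,j}\varphi[a_i,a_j]H_{ij}^2,\qquad D^3\Psi_\theta(A)[H,H,K]=2\sum_{i,j,k}\varphi[a_i,a_j,a_k]H_{ij}H_{jk}K_{ki}.$$

In terms of the symmetric array $h_{ij}=\sqrt{\varphi[a_i,a_j]}\,H_{ij}$, they become

$$D^2\Psi_\theta(A)[H,H]=\sum_{i,j}h_{ij}^2,\qquad D^3\Psi_\theta(A)[H,H,K]=2\sum_j\sum_{i,k}L_{a_j}(a_i,a_k)K_{ik}\,h_{ij}h_{kj}.\tag{2.3}$$

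The next lemma allows us to prove the lower bounds for $\kappa_m$ and the upper bounds for $M_m$.

**Lemma 2.1** *If $\theta\in F_2$ is $C^3$, then $\kappa_m(\theta)\le M_m(\theta)$.*

*Proof* Suppose $M=M_m(\theta)<\infty$. Gronwall's inequality on a segment gives

$$D^2\Psi_\theta(B)[H,H]\le e^{M\|B-A\|}D^2\Psi_\theta(A)[H,H].$$

Take $H=uu^t$. The function $s\mapsto\Psi_\theta(A-sH)$ is convex, nonincreasing and nonnegative, so its derivative tends to zero as $s\to+\infty$. Since $\nabla\Psi_\theta=\varphi^\circ$, we get

$$u^t\varphi^\circ(A)u=\int_0^\infty D^2\Psi_\theta(A-sH)[H,H]\,ds.$$

Comparing the integrands for $A$ and $B$ proves (1.2). □

### 2.2 Schur multipliers review

Let $k$ be a real kernel on $X\times Y$. Its Schur norm is

$$\|k\|_{X\times Y}=\sup\big\|\big(k(x_i,y_j)Z_{ij}\big)_{i,j}\big\|.$$

The supremum runs over finite lists $x_i\in X$, $y_j\in Y$, with repetitions allowed, and real matrices with $\|Z\|\le1$. The word norm, applied to a kernel, always has this meaning. The norm is subadditive, also under integrals, and submultiplicative for pointwise products. Transposition, restriction, extension by zero and substitution in either variable do not increase it. The following facts are standard.

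**Lemma 2.2**

(i) *If $k(x,y)$ is the scalar product of vectors $u(x)$ and $v(y)$ in a Hilbert space, its norm is at most $\sup\|u\|\sup\|v\|$. In particular, a product kernel $u(x)v(y)$ has norm at most the supremum of its modulus.*

(ii) *Suppose $k$ is supported on $\bigcup_jX_j\times Y_j$, where the $X_j$ are pairwise disjoint and so are the $Y_j$. Then its norm is $\sup_j\|k\|_{X_j\times Y_j}$.*

(iii) *If $X$ is an interval of length $l$ and each $k(\cdot,y)$ is $\Lambda$-Lipschitz, then $\|k\|_{X\times Y}\le\sup|k|+l\Lambda$.*

(iv) *A kernel of rank at most two on finite sets has norm at most $2\sup|k|$.*

(v) *The kernel $\mathbf 1_{i\le j}$ on $\{1,\dots,n\}^2$ has norm at most $2+\pi^{-1}\ln n$.*

*Proof* For (i), expand the scalar product in an orthonormal basis and apply the Cauchy–Schwarz inequality to the bilinear form of the matrix. In (ii) the matrices are block diagonal after reordering.

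For (iii), let $x_0$ be the least point of a given list. The formula

$$k(x,y)=k(x_0,y)+\int_X\mathbf 1_{x_0\le s\le x}\,\partial_sk(s,y)\,ds$$

represents $k$ by product kernels.

For (iv), rank one is covered by (i). In rank two, choose two rows spanning a parallelogram of largest area. By Cramer's rule, every row is a combination of these with coefficients of modulus at most one. So $k$ is a sum of two product kernels bounded by $\sup|k|$.

For (v), write $(1-z)^{-1/2}=\sum b_kz^k$ and set $b_k=0$ for $k<0$. Then $\mathbf 1_{i\le j}=\sum_{k=1}^nb_{k-i}b_{j-k}$. Wallis' inequality gives $b_k^2\le1/(\pi k)$ for $k\ge1$. By (i), the norm is at most $\sum_{k<n}b_k^2\le1+(1+\ln n)/\pi$. □

For the constant $1/\pi$ in triangular truncation, see Angelos et al. (1992) and Mathias (1993). The factorization in (v) is used, for example, by Fichtenberger et al. (2023).

### 2.3 The kernel $y/(x+y)$

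For $x,y>0$ define

$$q(x,y)=\frac{y}{x+y},\qquad q_0(x,y)=\frac{\sqrt{xy}}{x+y}.$$

**Lemma 2.3**

(i) *The norm of $q_0$ is at most $1/2$.*

(ii) *If $Y$ has at most $n$ points, then $\|q\|_{(0,\infty)\times Y}\le2+\pi^{-1}\ln n$.*

(iii) *For $T\ge1$, $\|q\|_{(0,\infty)\times[1,T]}\le3+\pi^{-1}\ln(1+\ln T)$.*

(iv) *For $z>0$, the norm of $q$ is at most $2$ on $(0,z]\times[z,\infty)$ and at most $3$ on $[z,\infty)\times(0,z]$.*

(v) *If $y_1,\dots,y_n>0$ satisfy $y_{j+1}\ge2y_j$, there is a matrix $Z$ with $\|Z\|\le1$ and*

$$\big\|\big(q(y_i,y_j)Z_{ij}\big)\big\|\ge\frac{\ln n-5/2}{\pi}.$$

*Proof* (i) Apply Lemma 2.2(i) to $q_0(x,y)=\int_0^\infty\sqrt x\,e^{-sx}\sqrt y\,e^{-sy}\,ds$.

(ii) We have $q(x,y)=\int_0^\infty\mathbf 1_{x\le sy}(1+s)^{-2}ds$. List $Y$ in increasing order. For fixed $s$, the condition $x\le sy_j$ has the form $i(x)\le j$. Hence Lemma 2.2(v) applies under the integral.

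(iii) The rounded value $\hat y=e^{\lfloor\ln y\rfloor}$ takes at most $1+\ln T$ values, so (ii) bounds the norm of $q(x,\hat y)$. Moreover

$$q(x,y)-q(x,\hat y)=\int_0^1\mathbf 1_{s\le\ln(y/\hat y)}\;q_0(x,e^s\hat y)^2\,ds,$$

and this kernel has norm at most $1/4$.

(iv) The first bound follows from Lemma 2.2(iii), since $|\partial_xq|\le1/y$. The second follows from $q(x,y)=1-q(y,x)$.

(v) Put $Z_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $Z_{ii}=0$. Hilbert's inequality (Hardy et al. 1952) states that $\|Z\|\le1$. The entries of $(q(y_i,y_j)Z_{ij})$ have sum

$$\frac1\pi\sum_{i<j}\frac{y_j-y_i}{(y_j+y_i)(j-i)}\ \ge\ \frac1\pi\sum_{d=1}^{n-1}\frac{n-d}{d}\,(1-2^{1-d})\ \ge\ \frac n\pi(\ln n-1-2\ln2).$$

The norm is at least this sum divided by $n$. □

## 3 Stable multipliers: lower bounds on the decay

In this section $\theta$ is any member of $F_2$, so no second derivative is assumed. We test (1.2) by rotating eigenvectors with positive eigenvalues towards eigenvectors with negative ones. The eigenvalues do not move. For large $t$ put

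$$\rho(t)=\frac{\sqrt{\varphi(t)}}{\varphi(t)-\tau(t)},$$

and observe that $\rho(t)\to1$ as $t\to+\infty$.

**Proposition 3.1** *Suppose that $\kappa=\kappa_m(\theta)<\infty$ and $2n\le m$. Let $t>0$ satisfy $\varphi(t)>\tau(t)$, and let $x_1,\dots,x_n,y_1,\dots,y_n\ge t$. Then every real $n\times n$ matrix $Z$ satisfies*

$$\big\|\big(q(x_i,y_j)Z_{ij}\big)\big\|\le\kappa\,\rho(t)\,\max_j\Big(y_j\sqrt{\tau(y_j)}\Big)\,\|Z\|.\tag{3.1}$$

*Proof* Applying (1.2) to multiples of the identity shows that $\varphi>0$ everywhere. Since $\kappa_{2n}\le\kappa_m$, we may work in order $2n$. Set

$$A=\operatorname{diag}(x_1,\dots,x_n,-y_1,\dots,-y_n),\qquad W=\begin{pmatrix}0&-V\\V^t&0\end{pmatrix},\qquad V_{ij}=\frac{Z_{ij}}{x_i+y_j}.$$

Let $A(s)=e^{sW}Ae^{-sW}$ and $Y(s)=\varphi^\circ(A(s))=e^{sW}Y(0)e^{-sW}$. The matrix $A'(0)$ has zero diagonal blocks and upper right block $Z$, so $\|A'(0)\|=\|Z\|$. Differentiating (1.2) at $s=0^+$ gives

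$$Y(0)^{-1/2}\,Y'(0)\,Y(0)^{-1/2}\preceq\kappa\|Z\|\,I.$$

The matrix on the left also has zero diagonal blocks. Its upper right block is $(\Lambda(x_i,y_j)Z_{ij})$, where

$$\Lambda(x,y)=\frac{\varphi(x)-\tau(y)}{(x+y)\sqrt{\varphi(x)\tau(y)}}.$$

Its largest eigenvalue is the norm of that block. Consequently

$$\big\|\big(\Lambda(x_i,y_j)Z_{ij}\big)\big\|\le\kappa\|Z\|.\tag{3.2}$$

For $x,y\ge t$ we have

$$q(x,y)=\Lambda(x,y)\cdot\frac{y\sqrt{\tau(y)}}{\sqrt{\varphi(x)}}\cdot\sum_{l=0}^\infty\Big(\frac{\tau(y)}{\varphi(x)}\Big)^l.$$

On the given points, the second factor has norm at most $\varphi(t)^{-1/2}\max_jy_j\sqrt{\tau(y_j)}$. The third is a sum of product kernels, with norm at most $(1-\tau(t)/\varphi(t))^{-1}$. Together with (3.2), this proves (3.1). □

**Theorem 3.1** *Let $m\ge2$ and $\theta\in F_2$ with $\kappa=\kappa_m(\theta)<\infty$. Then*

$$\liminf_{t\to+\infty}t\,\theta(-t)\ \ge\ \liminf_{t\to+\infty}t^2\theta'(-t)\ \ge\ \frac{c_m^2}{\kappa^2}.$$

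*Proof* The first inequality follows by integration. For the second, let $b$ be any real number larger than $\liminf_{y\to\infty}y\sqrt{\tau(y)}$; if there is none, the claim holds. Fix a large $t$. There are arbitrarily large $y$ with $y\sqrt{\tau(y)}\le b$.

Apply (3.1) with $n=1$ and $x_1=t$, and let $y_1$ tend to infinity through these values. This gives $1\le\kappa\rho(t)b$.

Next take $n=\lfloor m/2\rfloor\ge m/3$. Choose $n$ such values with $y_1\ge t$ and $y_{j+1}\ge2y_j$, and put $x_j=y_j$. By Lemma 2.3(v),

$$\kappa\rho(t)b\ge\frac{\ln n-5/2}{\pi}\ge\frac{\ln m-4}{\pi}.$$

Letting $t\to\infty$ gives $\kappa b\ge c_m$, as required. □

If the same constant works in every order, the number of test points is limited only by the number of available scales. This is the origin of the iterated logarithm.

**Theorem 3.2** *Let $\theta\in F_2$ with $\kappa=\kappa_\infty(\theta)<\infty$, and let $0<\gamma<1$. For all positive integers $k$ outside a set of density zero,*

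$$y^2\theta'(-y)\ge\Big(\frac{\gamma\ln k}{\pi\kappa}\Big)^2,\qquad\forall y\in[2^k,2^{k+1}].\tag{3.3}$$

*Moreover, inequality (1.5) holds.*

*Proof* Choose $k_0$ so large that $\rho(2^{k_0})$ is defined and $\gamma':=\gamma\rho(2^{k_0})<1$. Suppose that (3.3) fails for $N\ge1$ integers in $[k_0,K]$. At least $N/2$ of them have the same parity. For each of these, select a point at which (3.3) fails. In increasing order, the selected points satisfy

$$y_{j+1}\ge2y_j,\qquad y_j\sqrt{\tau(y_j)}\le\frac{\gamma\ln K}{\pi\kappa}.$$

Proposition 3.1 and Lemma 2.3(v) give $\ln(N/2)-5/2\le\gamma'\ln K$. Hence $N\le2e^{5/2}K^{\gamma'}$, which proves the first assertion.

Fix an integer $l\ge1$. The exceptional set has density zero, so there are arbitrarily large $k$ such that none of $k,\dots,k+l-1$ belongs to it. For these $k$,

$$2^k\theta(-2^k)\ge2^k\int_{2^k}^{2^{k+l}}\tau(y)\,dy\ge(1-2^{-l})\Big(\frac{\gamma\ln k}{\pi\kappa}\Big)^2.$$

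Since $\ln\ln2^k\sim\ln k$, we obtain (1.5) by letting $k\to\infty$, then $l\to\infty$ and $\gamma\to1$. □

**Remark 3.1** (i) Theorem 3.1 and Lemma 2.1 give $\kappa_2(\theta_6)=M_2(\theta_6)=+\infty$. The proof of (3.2) did not use the limits of $\varphi$ at infinity, so it also applies to $\theta(t)=e^t$. There $\Lambda(t,t)=\sinh(t)/t$ is unbounded, and $\kappa_2$ is again infinite.

(ii) The logarithms are a cost of admitting infeasible points. Consider the inverse barrier $\theta(t)=-1/t$, which has the same decay as $\theta_7$, on the region $A\preceq-I$. With $B=-A^{-1}$, its gradient is $B^2$ and its Hessian form is $2\operatorname{trace}(B^2HBH)$. The derivatives of $B$ and $B^2$ in the direction $K$ are $BKB$ and $B(KB+BK)B$. Since $\|B\|\le1$, they lie between $\pm\|K\|B$ and between $\pm2\|K\|B^2$, respectively. So on this region (1.2) and (1.3) hold with constants $2$ and $3$ in every order.

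## 4 Optimality results

We now show that, for sufficiently regular functions, the kernel found in section 3 accounts for the whole of (1.3) up to an additive constant.

Put $\langle t\rangle=1+|t|$. We consider $\theta\in F_2$ such that $\mu$ is even, positive and $C^2$. Then $\tau(y)=\int_y^\infty\mu$ and $\tau(0)=1/2$. We assume that, for some $B\ge1$,

- (H₁) $|\mu'(t)|\le B\mu(t)/\langle t\rangle$ and $|\mu''(t)|\le B\mu(t)/\langle t\rangle^2$ for all $t$;
- (H₂) $B^{-1}\tau(y)\le\langle y\rangle\mu(y)\le B\tau(y)$ for $y\ge0$;
- (H₃) $\langle x\rangle^2\tau(x)\le B\langle y\rangle^2\tau(y)$ for $0\le x\le y$;
- (H₄) $\tau(y)\le y\mu(y)$ for $y\ge2$, that is, $y\tau(y)$ is nonincreasing on $[2,\infty)$.

For $x,y\ge2$ define

$$p(x,y)=\frac1{(x+y)\sqrt{\tau(y)}}.$$

**Proposition 4.1** *Under these assumptions, let $A\in S^m$ and let $Y_A$ be the set of those numbers $|\lambda_i(A)|$ that are at least $2$. Then inequality (1.3) holds at $A$, for all $H$ and $K$, with*

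$$M=\|p\|_{[2,\infty)\times Y_A}+C_B,$$

*where $C_B$ depends only on $B$. The norm is taken to be zero if $Y_A$ is empty.*

*Proof* In this proof the implied constants depend only on $B$. We split each $L_c$ into a principal part and a part of bounded norm. Since $\mu$ is even, $L_{-c}(-a,-b)=-L_c(a,b)$. It therefore suffices to treat $c=-z$ with $z\ge0$. Write $g=g_c$ and $L=L_c$. By (H₁), $\mu(s)\asymp\mu(t)$ whenever $\langle s\rangle\asymp\langle t\rangle$.

*Step 1: estimates for $g$.* With $t^-=\max\{-t,0\}$, we claim that

$$g(t)\asymp\frac{\tau(\min\{t^-,z\})}{\max\{\langle t\rangle,\langle z\rangle\}}.\tag{4.1}$$

Let $d=\min\{|t|,z\}$ and $D=\max\{|t|,z\}$.

If $t\ge0$, the segment from $c$ to $t$ contains $0$ and has length between $D$ and $2D$. The integral of $\mu$ over it is comparable to $\min\{1,D\}$, which gives (4.1).

If $t<0$ and $D\le2d+1$, then $\mu\asymp\mu(d)\asymp\tau(d)/\langle D\rangle$ on the segment, by (H₂).

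If $t<0$ and $D>2d+1$, the length is comparable to $\langle D\rangle$. The integral lies between $\int_d^{2d+1}\mu\asymp\tau(d)$ and $\tau(d)$. This proves (4.1).

From (4.1) and (H₃) we obtain

$$1\lesssim\frac{g(a)}{g(b)}\lesssim\frac{\langle b\rangle^2}{\langle a\rangle^2}\qquad\text{if }ab\ge0\text{ and }|a|\le|b|.\tag{4.2}$$

We also have

$$|g'(t)|\lesssim\frac{g(t)}{\langle t\rangle},\qquad|g''(t)|\lesssim\frac{g(t)}{\langle t\rangle^2}.\tag{4.3}$$

If $|t-c|\le\langle t\rangle/2$, this follows by differentiating the integral in (2.2) and using (H₁). Otherwise, the part of the segment within distance $\langle t\rangle/2$ of $t$ shows that $\langle t\rangle\mu(t)\lesssim|t-c|\,g(t)$. Then (4.3) follows from the identities $(t-c)g'=\mu-g$ and $(t-c)g''=\mu'-2g'$.

*Step 2: arguments on the same side.* Let $J$ be $(-2,\infty)$ or $(-\infty,2)$. We show that $\|L\|_{J\times J}\lesssim1$. Partition $J$ into the intervals

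$$J_0=(-2,2),\qquad J_j=\{t\in J:2^j\le|t|<2^{j+1}\},\quad j\ge1.$$

For $a\in J_j$ and $b\in J_k$ with $k\ge j$, we claim that

$$|L(a,b)|\lesssim2^{-j},\qquad|\partial_aL(a,b)|\lesssim4^{-j}.\tag{4.4}$$

Suppose $k\le j+1$. By (4.3), $g\asymp g(a)$ between $a$ and $b$. Hence $|g[a,b]|\lesssim2^{-j}g(a)$ and $|\partial_ag[a,b]|\lesssim4^{-j}g(a)$, which give (4.4).

Suppose $k\ge j+2$, so that $|a-b|\asymp\langle b\rangle$. In (2.1) we have $R+R^{-1}\lesssim\langle b\rangle/\langle a\rangle$ by (4.2); for $j=0$ we first use $g(a)\asymp g(0)$. Also $|\partial_a\ln R|\lesssim1/\langle a\rangle$ by (4.3). This gives (4.4) again.

By Lemma 2.2(iii), the norm of $L$ on the strip $J_j\times\bigcup_{k\ge j}J_k$ is $O(2^{-j})$. These strips, together with the transposes of the smaller strips $J_j\times\bigcup_{k>j}J_k$, partition $J\times J$. Summing over $j$ proves the assertion.

By inclusion and exclusion, the part of $L$ supported on $(-2,\infty)^2\cup(-\infty,2)^2$ has bounded norm.

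*Step 3: arguments on opposite sides.* Up to transposition, the remaining pairs are $(x,-y)$ with $x,y\ge2$. There

$$L(x,-y)=\frac{R}{x+y}-\frac{R^{-1}}{x+y},\qquad R=\sqrt{g(x)/g(-y)}.$$

Both $R$ and $R^{-1}$ are product kernels. Assumption (H₃) gives $\tau(y)\gtrsim\langle y\rangle^{-2}$, so (4.1) yields

$$\frac1x\lesssim\langle z\rangle g(x)\lesssim1,\qquad\frac1{\langle z\rangle y}\lesssim\langle z\rangle g(-y)\lesssim1.$$

Hence $R^{-1}\lesssim\sqrt{xy}$ and $R\lesssim\sqrt{\langle z\rangle y}$.

It follows that $R^{-1}/(x+y)$ is $q_0$ times a bounded product kernel. The same is true of $R/(x+y)$ on the rectangle where $x\ge z$. On the rectangle where $x<z\le y$, the kernel $R/(x+y)$ is $q$ times a bounded product kernel. All three pieces have bounded norm by Lemma 2.3(i) and (iv).

Only $R/(x+y)$ on $[2,z)^2$ is left. On this square $g(x)\le1/z$, while (H₄) gives

$$g(-y)=\frac{\tau(y)-\tau(z)}{z-y}\ge\frac{\tau(y)}z.$$

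Thus the last piece is $p$ times a product kernel of modulus at most one. Let $P_c$ be the symmetric kernel formed by this piece and its transpose, extended by zero. We have shown that $L_c-P_c$ has bounded norm, and that $P_c(a,b)=0$ unless $|a|,|b|<|c|$.

*Step 4: summation.* Take $A=\operatorname{diag}(a_1,\dots,a_m)$ and put $N=\|p\|_{[2,\infty)\times Y_A}$. The symmetric matrix $(P_c(a_i,a_k)K_{ik})$ consists of one off-diagonal block and its transpose. Its norm is the norm of that block, which is at most $N\|K\|$. By (2.3),

$$|D^3\Psi_\theta(A)[H,H,K]|\le2N\|K\|\sum_{|a_i|<|a_j|}h_{ij}^2+C_B\|K\|\sum_{i,j}h_{ij}^2.$$

Since $h_{ij}=h_{ji}$, the first sum is at most half of the second. This completes the proof. □

**Theorem 4.1** *There is an absolute constant $C$ such that, for all $m\ge2$,*

$$\frac{\ln m-4}{\pi}\le\kappa_m(\theta_7)\le M_m(\theta_7)\le\frac{\ln m}{\pi}+C.$$

*Proof* Since $t\theta_7(-t)\to1$, the first two inequalities follow from Theorem 3.1 and Lemma 2.1. For the last one, put $s=\sqrt{y^2+4}$. The functions $\mu$ and $\tau$ of $\theta_7$ are

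$$\mu_7(y)=\frac2{s^3},\qquad\tau_7(y)=\frac2{s(s+y)}.$$

These formulas give (H₁)–(H₃). For $y\ge2$ we have $s/y\le\sqrt2$, and therefore

$$\frac{\tau_7(y)}{y\mu_7(y)}=\frac{(s/y)^2}{1+s/y}\le\frac2{1+\sqrt2}<\frac56.\tag{4.5}$$

This gives (H₄).

Furthermore $\tau_7(y)^{-1/2}\le s\le y+2$. So $p$ is a function of $y$ of modulus at most one, multiplied by $q+2/(x+y)$. On $[2,\infty)^2$, the kernel $2/(x+y)=2q_0/\sqrt{xy}$ has norm at most $1/2$. Since $Y_A$ has at most $m$ points, Proposition 4.1 and Lemma 2.3(ii) finish the proof. □

**Remark 4.1** Using Lemma 2.3(iii) instead shows that $\theta_7$ satisfies (1.3) on the ball $\|A\|\le T$, $T\ge2$, with constant $\pi^{-1}\ln(1+\ln T)+O(1)$ in every order. The growth in Theorem 4.1 thus requires very large matrices $A$, such as $G(x)/r$ for very small $r$.

We next thicken the tail of $\theta_7$ just enough to remove the dependence on $m$. Fix a nondecreasing $C^\infty$ function $\nu$ on $[0,\infty)$ that vanishes on $[0,2]$ and equals $\ln\ln y$ for $y\ge16$. For $0<\delta\le1$ put

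$$w=1+\delta\nu,\qquad\tau^\delta=w^2\tau_7.$$

Define $\varphi^\delta(-y)=\tau^\delta(y)$ and $\varphi^\delta(y)=1-\tau^\delta(y)$ for $y\ge0$, and set

$$\theta^\delta(t)=\int_{-\infty}^t\varphi^\delta(s)\,ds.$$

**Theorem 4.2** *For all sufficiently small $\delta>0$, the function $\theta^\delta$ is $C^\infty$, belongs to $F_2$, has derivative $1/2$ at the origin, and satisfies*

$$\lim_{t\to+\infty}\frac{t\,\theta^\delta(-t)}{(\ln\ln t)^2}=\delta^2,\qquad M_\infty(\theta^\delta)\le\frac1{\pi\delta}+\frac C{\sqrt\delta},$$

*with $C$ absolute. Consequently the constant $1/\pi^2$ in (1.5) cannot be increased, even if $\kappa_\infty$ is replaced by $M_\infty$.*

*Proof* The function $\varphi^\delta$ agrees with $\theta_7'$ on $[-2,2]$, so it is $C^\infty$. We have $\tau^\delta(y)\sim\delta^2(\ln\ln y)^2/y^2$. Hence $\theta^\delta$ is well defined, and integration gives the stated limit.

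Its second derivative is even. For $y\ge0$ it equals $w^2\mu_7(1-\zeta)$, where

$$\zeta=\frac{2\tau_7}{\mu_7}\cdot\frac{w'}w=\frac{2s^2}{s+y}\cdot\frac{\delta\nu'}w.$$

Since $w\ge1$ and $|\nu^{(j)}|\lesssim\langle y\rangle^{-j}$ for $j=1,2,3$, we have $|\zeta^{(j)}|\lesssim\delta\langle y\rangle^{-j}$ for $j=0,1,2$. Take $\delta$ so small that $0\le\zeta\le1/6$. Then $\theta^\delta$ has positive second derivative and lies in $F_2$. Assumptions (H₁) and (H₂) hold with $B$ independent of $\delta$. So does (H₃), because $w$ is nondecreasing. Finally, (H₄) follows from (4.5).

The kernel $p$ of $\theta^\delta$ is that of $\theta_7$ divided by $w(y)$. As in the preceding proof, Proposition 4.1 gives

$$M_\infty(\theta^\delta)\le\big\|q(x,y)/w(y)\big\|_{[2,\infty)\times[2,\infty)}+C.$$

Let $b=1+\sqrt\delta$, and partition $[2,\infty)$ into the consecutive bounded intervals

$$E_j=\{y\ge2:b^j\le w(y)<b^{j+1}\},\qquad j\ge0.$$

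The endpoint $T_j=\sup E_j$ satisfies $\ln(1+\ln T_j)\le\nu(T_j)+2\le b^{j+1}/\delta+2$. By Lemma 2.3(iii), the norm of $q/w$ on $E_j\times E_j$ is at most

$$b^{-j}\Big(4+\frac{b^{j+1}}{\pi\delta}\Big)\le4+\frac b{\pi\delta}.$$

By Lemma 2.2(ii), this also bounds the part of $q/w$ supported on the union of these squares.

For fixed $j$, the remaining pairs with $y\in E_j$ form two rectangles, according as $x$ lies to the left or to the right of $E_j$. By Lemma 2.3(iv), they contribute at most $5b^{-j}$ together. The whole norm is therefore at most

$$4+\frac b{\pi\delta}+\frac{5b}{b-1}=\frac1{\pi\delta}+O(\delta^{-1/2}).$$

The last assertion of the theorem follows by letting $\delta\to0$. □

## 5 General penalty functions: reduction to order two

In this section $\theta$ is any $C^3$ function on $\mathbb R$ with $\mu>0$. It need not belong to $F_2$. Define

$$\Gamma(\theta)=\sup_{a,b\in\mathbb R}\frac{|\varphi[a,b,b]|}{\sqrt{\varphi[a,b]\,\mu(b)}}=\sup_{a,b\in\mathbb R}|L_b(a,b)|.$$

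We will see that this number determines $M_m(\theta)$ up to a factor $O(\ln m)$. The first ingredient is a relative counterpart of the logarithmic estimate of Aleksandrov and Peller (2011). Its proof uses a quadratic partition of unity, as in the IMS localization of Schrödinger operators (Cycon et al. 1987).

**Lemma 5.1** *Let $g$ be positive and $C^1$ on $\mathbb R$, with $|L_g|\le1$. If $E\subset\mathbb R$ has at most $n$ points, where $n\ge2$, then $\|L_g\|_{E\times E}\lesssim\ln n$.*

*Proof* Let $N(n)$ be the supremum of these norms over sets with at most $n$ points. Splitting into rows gives $N(n)\le n$. It is enough to prove that a set $E$ with exactly $n\ge8$ points satisfies

$$\|L_g\|_{E\times E}\le N(n-\lfloor n/4\rfloor)+C.\tag{5.1}$$

Choose four disjoint groups of $\lfloor n/4\rfloor$ consecutive points of $E$. Let $I$ be the shortest of their convex hulls, let $l>0$ be its length, and put $J=\{t:\operatorname{dist}(t,I)<l\}$. One group is separated from $I$ by the hull of another, so it lies outside $J$. Define

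$$\alpha(t)=\frac\pi2\min\{1,\operatorname{dist}(t,I)/l\},\qquad\chi_1=\cos\alpha,\qquad\chi_2=\sin\alpha.$$

Each $\chi_i$ vanishes on a whole group, and $\chi_1^2+\chi_2^2=1$. Write

$$L_g(a,b)=\sum_{i=1}^2\chi_i(a)L_g(a,b)\chi_i(b)+L_g(a,b)\,\omega(a,b),\qquad\omega(a,b)=1-\cos(\alpha(a)-\alpha(b)).$$

The sum has norm at most $N'=N(n-\lfloor n/4\rfloor)$. Indeed, after entrywise multiplication by a matrix of norm at most one, its bilinear form at vectors $\xi,\eta$ is bounded by

$$N'\sum_{i=1}^2\|\chi_i\xi\|\,\|\chi_i\eta\|\le N'\|\xi\|\,\|\eta\|.$$

The remainder $L_g\omega$ is symmetric and vanishes when both arguments are outside $J$. It therefore suffices to bound it for $a\in J$. Put $d(b)=3l+\operatorname{dist}(b,J)$, so that $|a-b|\le d(b)\le3l+|a-b|$. We factor

$$L_g\omega=\frac{(a-b)L_g(a,b)}{d(b)}\cdot\frac{d(b)\,\omega(a,b)}{a-b},$$

where the last quotient is zero for $a=b$.

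By (2.1), the first factor has rank at most two. Its modulus is at most one, so Lemma 2.2(iv) bounds its norm by $2$. For the second factor, note that

$$\omega\lesssim\min\{1,(a-b)^2/l^2\},\qquad|\partial_a\omega|\lesssim l^{-1}\min\{1,|a-b|/l\}\quad\text{almost everywhere}.$$

Hence this factor is bounded, and it is $O(1/l)$-Lipschitz in $a$. Since $J$ has length $3l$, Lemma 2.2(iii) bounds its norm by an absolute constant. This proves (5.1). □

**Lemma 5.2** *For all $a,b,c\in\mathbb R$, we have $|L_c(a,b)|\lesssim\Gamma(\theta)$.*

*Proof* If $\Gamma=0$, then $\theta$ is quadratic and $L_c=0$. If $\Gamma=\infty$, there is nothing to prove. Otherwise we rescale the variable so that $\Gamma=1$.

The case $a=b$ in the definition of $\Gamma$ gives $|\mu'|\le2\mu$. For $a\ne b$, formula (2.1) gives $\varphi[a,b]\le(2+(a-b)^2)\mu(b)$. Consequently

$$\int_{t-d}^{t+d}\mu\lesssim d^3\mu(t),\qquad\forall t\in\mathbb R,\ \forall d\ge1/2.\tag{5.2}$$

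Put $D=|a-b|$. By (2.2), $|g_c'|\le2g_c$, which proves the lemma for $D\le1$. For $D>1$, by (2.1) and symmetry, it is enough to show that

$$g_c(a)\lesssim D^2g_c(b).\tag{5.3}$$

Let $J$ be the segment from $b$ to $c$, and let $l$ be its length. There are three cases.

Suppose first that $l\le2D$ and $|a-c|\ge D/2$. For every $t\in J$, the segment from $a$ to $c$ lies in $[t-3D,t+3D]$. So (5.2) gives $g_c(a)\lesssim D^2\mu(t)$. Taking the mean over $J$ proves (5.3).

Suppose next that $|a-c|<D/2$, so that $D/2<l<3D/2$. Put $d=\max\{|a-c|,1/2\}<l$. For $t\in J$ within distance $d$ of $c$, we have $g_c(a)\lesssim d^2\mu(t)$. This follows from (5.2) if $|a-c|\ge1/2$, and from $|\mu'|\le2\mu$ otherwise. Integrating over these $t$ gives $g_c(a)\lesssim d\int_J\mu=dl\,g_c(b)$, which implies (5.3).

Suppose finally that $l>2D$, so that $|a-c|\ge l/2$. For $t\in J$ within distance $D$ of $b$, inequality (5.2) gives $|\int_a^b\mu|\lesssim D^3\mu(t)$. Integrating over these $t$ gives $|\int_a^b\mu|\lesssim D^2\int_J\mu$. Hence

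$$g_c(a)\le\frac2l\Big(\Big|\int_a^b\mu\Big|+\int_J\mu\Big)\lesssim D^2g_c(b).\qquad\square$$

**Theorem 5.1** *There is an absolute constant $C$ such that, for every $C^3$ function $\theta$ with $\theta''>0$ on $\mathbb R$ and every $m\ge2$,*

$$\sqrt2\,\Gamma(\theta)\le M_2(\theta)\le M_m(\theta)\le C\,\Gamma(\theta)\ln m.$$

*The factor $\ln m$ cannot be replaced by $o(\ln m)$, even within $F_2$.*

*Proof* In order two, take

$$A=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad K=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad h_{11}=0,\quad h_{12}=\frac1{\sqrt2},\quad h_{22}=1.$$

The two expressions in (2.3) are $2$ and $2\sqrt2\,L_b(a,b)$. This proves the first inequality.

In order $m$, Lemmas 5.1 and 5.2 bound the norm of each matrix $(L_{a_j}(a_i,a_k)K_{ik})_{i,k}$ by $O(\Gamma(\theta)\|K\|\ln m)$. Summing over $j$ in (2.3) proves the last inequality. The final assertion follows from Theorem 4.1. □

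## 6 Consequences for the two-parameter algorithm

We return to (P). Assume that its optimal set is nonempty and compact, that $G(x^0)$ is negative definite for some $x^0$, and that the recession function of $f$ is nonnegative.

The two-parameter algorithm of Auslender and Ramírez (2006, section 5) uses $\theta\in F_2$ and $r_k=2^{-k}$. It starts from $\beta_0=1$ and doubles $\beta_k$ after each infeasible iterate. It accepts $x_k$ when the gradient $\eta_k$ of the penalized function satisfies $\|\eta_k\|\le\epsilon_k$ and $\|\eta_k\|\|x_k\|\le\gamma_k$, for given tolerances tending to zero.

Their Theorem 5.1 states that $\{x_k\}$ is bounded and has only optimal limit points. Their Theorem 5.2 states that, if $\theta'(0)>0$, the iterates are eventually feasible. In that case $\beta_k$ is eventually constant.

Let $Y_k$ be the multiplier (1.1) at iteration $k$, and fix $R>0$ such that $\|G(x_k)\|\le R$ for all $k$. The smallest eigenvalue of $Y_k$ is the multiplier of the most inactive direction of the constraint. Stability limits the speed at which it can vanish, on every instance and for every choice of tolerances.

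**Theorem 6.1** *Under the assumptions of this section, let $m\ge2$.*

(i) *If $\kappa_m(\theta)<\infty$, then*

$$\liminf_{k\to\infty}4^k\lambda_m(Y_k)\ge\Big(\frac{c_m}{R\,\kappa_m(\theta)}\Big)^2.$$

(ii) *If $\kappa_\infty(\theta)<\infty$ and $0<\gamma<1$, then, for all $k$ outside a set of density zero,*

$$\lambda_m(Y_k)\ge\Big(\frac{\gamma}{\pi R\,\kappa_\infty(\theta)}\Big)^2\,\frac{(\ln k)^2}{4^k}.$$

(iii) *Suppose that $G(x)\ne0$ at every optimal solution. Then $\lambda_m(Y_k)=O(4^{-k})$ for $\theta_7$, and $\lambda_m(Y_k)=O(4^{-k}(\ln k)^2)$ for the functions of Theorem 4.2. The constants may depend on the problem, the function and the generated sequence.*

*Proof* Since $\beta_k\ge1$,

$$\lambda_m(Y_k)=\beta_k\,\varphi\big(2^k\lambda_m(G(x_k))\big)\ge\tau(R2^k).$$

Part (i) follows from Theorem 3.1. For (ii), apply Theorem 3.2 at the index $k+\lfloor\log_2R\rfloor$, with a constant between $\gamma$ and $1$.

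In (iii), $\lambda_m(G(\cdot))$ is negative on the compact optimal set. So there is $\sigma>0$ such that $\lambda_m(G(x_k))\le-\sigma$ for all large $k$. The functions considered have $\theta'(0)=1/2$, so $\{\beta_k\}$ is bounded. Hence $\lambda_m(Y_k)=O(\tau(\sigma2^k))$, and the formulas for $\tau_7$ and $\tau^\delta$ give the result. □

**Remark 6.1** In the situation of (iii), complementarity makes every optimal multiplier singular. Thus (i) and (ii) are also lower bounds for the distance from $Y_k$ to the dual optimal set. For $\theta_6$, the proof of (iii) gives the much faster decay $\lambda_m(Y_k)=O(\exp(-\sigma2^k))$. With scalar constraints this speed is compatible with stable multipliers. Part (i) shows that, within $F_2$, it is incompatible with (1.2) as soon as $m\ge2$.
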